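# A Short Proof of Convergence and Piecewise Linearity for Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main result of Gmytrasiewicz and Doshi on finitely nested interactive POMDPs: value iteration converges geometrically to a unique fixed point, and the value function of every finite horizon is piecewise linear and convex. Both parts come from one identity, obtained by conditioning on the agent's first observation. At finite horizons the identity yields piecewise linearity. At the infinite horizon it exhibits the fixed point. The proof needs no formula for the belief update, no distinction between kinds of agent models, and no fixed point theorem. A two-state example shows that piecewise linearity cannot be extended to the infinite horizon.

## 1. Introduction

Interactive partially observable Markov decision processes (I-POMDPs) describe an agent that plans while uncertain about both its environment and the other agents in it. They were introduced by Gmytrasiewicz and Doshi (2005), henceforth GD. The main result of that paper has two parts: for finitely nested I-POMDPs, value iteration converges (their Theorem 1), and the value function is piecewise linear and convex, or PWLC (their Theorem 2, stated formally as their Theorem 4).

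GD prove the two parts separately. For convergence they establish isotonicity and contraction, and then invoke the contraction mapping theorem. For PWLC they derive the interactive belief update, substitute it into the Bellman equation, and rearrange the resulting sums. This calculation is carried out once for intentional models and once for subintentional ones.

Our starting point is that the calculation can be avoided, and that the argument replacing it also supplies the fixed point. We let the agent choose a **plan**, which prescribes an action after every finite sequence of observations. The payoff of a plan is linear in the initial belief, because it is an expectation. A plan consists of a first action and one further plan for each observation, so one backup turns the best $n$-step payoff into the best $(n+1)$-step payoff. The same argument applies when $n=\infty$, where it says that the best payoff is a fixed point. Each of the two theorems then takes a few lines.

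Section 2 credits the ideas we use and compares our proof with earlier ones. Section 3 recalls the model, and Section 4 introduces plans and the identity. The theorems are stated in Section 5. Section 6 contains the example and Section 7 concludes. Complete proofs are in the Appendix, and they rely on none of the works we cite.

## 2. Related Work

For POMDPs, the PWLC property is due to Smallwood and Sondik (1973). Their induction inserts the Bayes update into the backup and cancels its normalizing constant. Krishnamurthy (2015, Section 2.4.1) gives a compact version. Porta, Vlassis, Spaan, and Poupart (2006) establish PWLC, isotonicity and contraction for continuous state spaces.

The argument closest to ours is the explanation of finite-horizon PWLC by policy trees (Kaelbling, Littman, & Cassandra, 1998). Our Lemma 1, for finite $n$, is that argument on interactive states. Policy trees were applied to stochastic games by Hansen, Bernstein, and Zilberstein (2004), and the PWLC property of best responses is studied by Cunha, Castellini, Peralez, and Dibangoye (2023).

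The estimate we use for convergence is the standard one of discounted dynamic programming (Blackwell, 1965). Checking directly that the optimal payoff satisfies the Bellman equation is also classical for fully observable processes (Ross, 1983, Chapter II). Applied to the belief process, however, that method works with policies that depend on the belief. Their payoffs need not be linear in it, so PWLC requires a second argument. With plans that depend only on observations, one argument suffices.

None of these ingredients is ours. What we contribute is a proof of the whole I-POMDP result with fewer steps. Table 1 compares it with GD's proof, and with the shortest alternative we know how to assemble from the literature, which combines policy trees with the contraction mapping theorem. The saving over GD is large. The saving over the alternative is smaller: we keep two of its three steps and add none.

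| Step | GD | Policy trees and contraction | This paper |
|---|---|---|---|
| Derive the belief update formula | two cases | no | no |
| Relate the backup to linear functions | substitution, two cases | conditioning | conditioning |
| Prove isotonicity | yes | no | no |
| Bound the error after one backup | yes | yes | yes |
| Obtain a fixed point by a separate argument | completeness, fixed point theorem | completeness, fixed point theorem | no |

Table 1: Steps used to prove convergence and PWLC together.

Doshi and Gmytrasiewicz (2009) point out that converting an I-POMDP into a POMDP is not straightforward, since the transition function would involve solutions of the nested models. This matters for computation. Our proof only needs the transition probabilities to exist.

## 3. Background: Finitely Nested I-POMDPs

We consider an agent $i$ of strategy level $l$ that interacts with an agent $j$. Its set of interactive states is $X=IS_{i,l}=S\times M_{j,l-1}$. Here $S$ is the set of physical states, and $M_{j,l-1}$ is the set of models of $j$ of level below $l$. At level 0 we have $X=S$, and the problem is a POMDP.

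Each model $m_j$ supplies an observation function $O_j$ and action probabilities $Pr(a_j|m_j)$. A subintentional model obtains these probabilities from a stored observation history. An intentional model holds a belief and a frame (the remaining parameters of $j$'s decision problem), and chooses uniformly among its optimal actions.[^1]

Agent $i$ has finite sets of actions and observations, $A_i$ and $\Omega_i$, a discount factor $\gamma\in(0,1)$, and a reward function with $|R_i|\le R_{max}$. Its expected reward for action $a$ in state $x=(s,m_j)$ is

$$r_a(x)=\sum_{a_j}R_i(x,a,a_j)\,Pr(a_j|m_j).$$

A belief $b$ is a probability distribution over $X$. We write $\langle b,f\rangle$ for the expectation of $f$ under $b$.

### 3.1 Interaction and Belief Update

When $i$ performs $a$ in state $x=(s,m_j)$, one **step** of the interaction takes place:

1. The action $a_j$ is drawn from $Pr(\cdot|m_j)$.
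2. The physical state $s'$ is drawn from the transition function $T_i(s,(a,a_j),\cdot)$.
3. The observations $o$ and $o_j$ are drawn independently from $O_i(s',(a,a_j),\cdot)$ and $O_j(s',(a,a_j),\cdot)$.
4. The model becomes $m_j'$, by appending $o_j$ to its history or by updating its belief on $(a_j,o_j)$.

The outcome is the new state $x'=(s',m_j')$ together with $i$'s observation $o$. At level 0 the parts involving $j$ are absent.

If $x$ is drawn from $b$, then $Pr(o|a,b)$ denotes the probability of observing $o$. The updated belief $SE(b,a,o)$ is the conditional distribution of $x'$ given $o$.[^2] This is how GD define the update. Multiplying the probabilities above, summing out the unobserved variables and normalizing gives their Equation 6, but we will use only the definition.

As is implicit in GD, we take $r_a$ and the distribution of $(x',o)$ to be measurable in $x$, so that these expectations are defined. For discrete distributions there is nothing to check. We return to general beliefs in Section 5.3.

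### 3.2 Value Iteration

For a bounded function $V$ on beliefs, the backup operator is[^3]

$$HV(b)=\max_{a\in A_i}\Big\{\langle b,r_a\rangle+\gamma\sum_{o\in\Omega_i}Pr(o|a,b)\,V\big(SE(b,a,o)\big)\Big\}.\tag{1}$$

The value function for horizon $n$ is given by $U^0=0$ and $U^{n+1}=HU^n$. We write $\|\cdot\|$ for the supremum norm.

## 4. Plans and Their Values

We use the same set of plans for all horizons.

**Definition 1 (Plan).** *A plan is a function $\pi$ from finite sequences of $i$'s observations, including the empty sequence, to $A_i$.*

A *run* of $\pi$ starts in a state $x_0$. At time $t$ the agent performs $a_t=\pi(o_1\cdots o_t)$, and a step from $x_t$, with fresh random draws, produces $(x_{t+1},o_{t+1})$.

**Definition 2 (Payoff).** *For $n\in\{0,1,2,\dots\}\cup\{\infty\}$, the payoff of plan $\pi$ in state $x$, and the best payoff at belief $b$, are*

$$\alpha^n_\pi(x)=\sum_{0\le t<n}\gamma^t\,E_\pi\big[r_{a_t}(x_t)\,\big|\,x_0=x\big],\qquad W^n(b)=\sup_\pi\,\langle b,\alpha^n_\pi\rangle.\tag{2}$$

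The term for time $t$ involves finitely many steps and has absolute value at most $\gamma^tR_{max}$. Hence the series converges absolutely and uniformly, and $\|W^n\|\le R_{max}/(1-\gamma)$.

**Lemma 1 (First Observation).** *For every $n\in\{0,1,2,\dots\}\cup\{\infty\}$, with the convention $\infty+1=\infty$,*

$$W^{n+1}=HW^n.$$

## 5. Properties of the Value Function

The two theorems correspond to the infinite and the finite cases of Lemma 1.

### 5.1 Convergence of Value Iteration

For $n=\infty$ the lemma names a fixed point. It remains only to measure the distance to it.

**Theorem 1 (Convergence).** *In a finitely nested I-POMDP, $U^*=W^\infty$ is the only bounded fixed point of $H$. Every bounded $V$ satisfies*

$$\|H^nV-U^*\|\le\gamma^n\,\|V-U^*\|,\qquad n=0,1,2,\dots$$

Taking $V=0$, we see that $\|U^n-U^*\|\le\epsilon$ as soon as

$$n\ \ge\ \log\Big(\frac{R_{max}}{\epsilon(1-\gamma)}\Big)\Big/\log(1/\gamma),$$

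which is the iteration count in GD's Equation 10. The theorem also identifies the limit as the best payoff over all plans. In particular, $U^*$ is a supremum of linear functions, and so it is convex.

### 5.2 Piecewise Linearity and Convexity

For finite $n$ the lemma identifies $U^n$ with $W^n$, and only a finite part of each plan matters.

**Theorem 2 (PWLC).** *In a finitely nested I-POMDP, for every finite $n\ge1$ there is a finite set $\Gamma^n$ of bounded measurable functions on $X$ such that*

$$U^n(b)=\max_{\alpha\in\Gamma^n}\langle b,\alpha\rangle\qquad\text{for all beliefs } b.$$

### 5.3 Scope of the Argument

The proofs never use the internal structure of a step. They therefore cover any number of other agents, beliefs that mix intentional and subintentional models, and rewards that depend on those models. Finiteness of $A_i$ and $\Omega_i$ serves only to make $\Gamma^n$ finite. With a supremum in Eq. 1, the proof of Theorem 1 applies to any $A_i$ and any countable $\Omega_i$. The proof of Theorem 2 also applies when $\gamma=1$.

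GD allow beliefs with densities, and take the measurability required in Section 3.1 for granted. As a supplement, we note that the theorems provide it level by level. Give each belief space the $\sigma$-algebra generated by the maps $b\mapsto b(E)$, and give products and disjoint unions their usual $\sigma$-algebras.

**Proposition 1 (Measurability).** *Suppose that the sets of physical states, actions and observations are finite, and that there are countably many frames and subintentional models. Suppose that each frame has a bounded measurable reward and a discounted or finite-horizon criterion. Then, at every level, $r_a$ and the distribution of $(x',o)$ are measurable in $x$.*

## 6. Example: A Machine of Unknown Quality

GD's Theorem 2 does not mention the horizon, while its formal version, their Theorem 4, concerns finite horizons. As is known for POMDPs (see Sondik, 1978; Bernstein, Amato, Hansen, & Zilberstein, 2009), this restriction is necessary. We give an example that can be checked directly from Eq. 2.

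### 6.1 Definition

A machine is either good or bad, and its state never changes. Agent $i$ can operate it or wait. Operating earns $1$ if the machine is good and $-1$ if it is bad, and waiting earns $0$. The agent observes only a bell or silence. Operating a good machine rings the bell with probability $1/2$, and in all other cases there is silence. We take $\gamma=1/2$.

Agent $j$ has a single action and a single observation, and its model is known. Let $b_p$ be the belief that the machine is good with probability $p$. Always operating has payoff $4p-2$, and we study the gain over this plan:

$$D(p)=U^*(b_p)-(4p-2),\qquad 0<p<1.$$

### 6.2 The Value Function

Consider the plan that operates $k$ times, then operates forever if it has heard a bell, and otherwise waits forever. Put $z=2^{-k}$. Compared with always operating, this plan gains $2z$ on a bad machine. On a good machine it loses $2z$ with probability $z$. Thus $D(p)\ge 2z(1-p-pz)$, which is positive for large $k$.

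Now take any plan. Let $k$ be the first time at which it waits when it has heard only silence, and put $z=2^{-k}$, or $z=0$ if there is no such time. On a bad machine the plan gains at most $2z$. On a good machine it never gains, and with probability $z$ it forgoes the discounted reward $z$ at time $k$. Its expected gain is therefore at most $2(1-p)z-pz^2\le(1-p)^2/p$. Together,

$$0<D(p)\le\frac{(1-p)^2}{p}.$$

If $U^*$ had finitely many linear pieces, $D$ would be affine on some interval $(p_0,1)$. Since $D(p)\to0$ as $p\to1$, it would equal $c(1-p)$ there. The lower bound forces $c>0$ and the upper bound forces $c\le0$. Hence $U^*$ is not piecewise linear.

## 7. Conclusions

We derived convergence of value iteration, its rate, and the PWLC property of finitely nested I-POMDPs from one application of conditioning. The nested beliefs determine the probabilities in a step of the interaction, and play no further role. The same proof therefore applies to variants in which agents can observe or modify each other's models, provided the resulting step is well defined.

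## Appendix A. Proofs

*Proof of Lemma 1.* A plan $\pi$ determines a first action $a$ and, for each observation $o$, a continuation plan $\pi_o(h)=\pi(oh)$. Conversely, every choice of $a$ and $(\pi_o)_{o\in\Omega_i}$ determines a plan.

Draw $x_0$ from $b$ and run $\pi$. Given $o_1=o$, the state $x_1$ has distribution $SE(b,a,o)$ by definition, and what follows is a run of $\pi_o$ from $x_1$. Conditioning each reward after the first on $o_1$ gives, for finite and infinite $n$ alike,

$$\langle b,\alpha^{n+1}_\pi\rangle=\langle b,r_a\rangle+\gamma\sum_o Pr(o|a,b)\,\big\langle SE(b,a,o),\,\alpha^n_{\pi_o}\big\rangle.\tag{3}$$

Take the supremum over $\pi$. The left side becomes $W^{n+1}(b)$. On the right, the weights $Pr(o|a,b)$ are nonnegative and each $\pi_o$ is chosen separately. The supremum over the $\pi_o$ therefore replaces each inner product in the sum by $W^n(SE(b,a,o))$. Maximizing over $a$ gives $HW^n(b)$. □

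*Proof of Theorem 1.* The function $U^*=W^\infty$ is bounded, and $HU^*=U^*$ by Lemma 1. Replacing $U^*$ by $V$ in Eq. 1 changes each expression in braces, and hence their maximum, by at most $\gamma\|V-U^*\|$. Thus

$$\|HV-U^*\|\le\gamma\,\|V-U^*\|.$$

Iterating gives the stated bound. If $HV=V$, the same inequality forces $V=U^*$. □

*Proof of Theorem 2.* Since $W^0=0=U^0$, Lemma 1 gives $U^n=W^n$ for all finite $n$. The function $\alpha^n_\pi$ depends only on the actions that $\pi$ assigns to sequences of length less than $n$. There are finitely many such assignments, so $\Gamma^n=\{\alpha^n_\pi:\pi\text{ a plan}\}$ is finite, and the supremum in Eq. 2 is a maximum over $\Gamma^n$. □

This completes the proof of the main result. We finish with the supplement from Section 5.3.

*Proof of Proposition 1.* We use induction on the level, for both agents at once. At level 0 the state space is finite. For level $l$, fix a frame of $j$ of lower level. By the inductive hypothesis, the theorems apply to its decision problem, to which the notation of the next paragraph refers.

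The map $b\mapsto\langle b,f\rangle$ is measurable for every bounded measurable $f$. The probability $Pr(o|a,b)$ has this form. The probability that $SE(b,a,o)$ assigns to a measurable set $E$ is a ratio of two such maps, or $b(E)$ where the denominator vanishes. Hence $SE$ is measurable in $b$. Each $U^n$ is measurable by Theorem 2, and in the discounted case so is its limit $U^*$ by Theorem 1. The finitely many expressions in braces in Eq. 1 are therefore measurable for these value functions. So is the set of beliefs at which a given action is optimal.

There are countably many frames and subintentional models. It follows that, for fixed $a_j$ and $o_j$, the quantities $Pr(a_j|m_j)$, $O_j$ and $m_j'$ are measurable in $m_j$. At level $l$, both $r_a(x)$ and the probability that a step yields $o$ and some $x'\in E$ are then sums of products of measurable functions of $x$. □

[^1]: There is no circularity. These optimal actions come from a problem of lower level, so the definitions and theorems are applied upward from level 0.

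[^2]: When $Pr(o|a,b)=0$ we set $SE(b,a,o)=b$, and we do the same for $j$. Any other measurable convention would serve.

[^3]: GD define value functions on pairs consisting of a belief and a frame. The backup leaves $i$'s frame unchanged, so we fix it and omit it from the notation. Our bounds depend on it only through $\gamma$ and $R_{max}$.
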